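# Top-2 Sampling for Active Testing and the Undecidability of Its Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to run an active hypothesis test is to take the action that best separates the two best-fitting hypotheses. Mukherjee, Tripathy and Nowak bounded the sample complexity of this Top-2 rule. We determine how far such a bound can be sharpened. With $J$ hypotheses, the rule asymptotically uses between $1$ and $J-1$ times the optimal number of samples. We prove that it is undecidable whether the upper limit of this ratio is exactly $1$ or exceeds $J-J_0$, where $J_0$ is an absolute constant. Hence the best computable bound is loose by a worst-case factor of $J-O(1)$. We also show that the ratio need not converge, already with twelve hypotheses. The results cover both Gaussian and bounded noise.

## 1 Introduction

In active testing, a learner picks each experiment after seeing the earlier outcomes. Chernoff (1959) showed that sampling from the solution of a max–min problem is asymptotically optimal. A cheaper rule skips the optimization and takes the action on which the two best-fitting hypotheses disagree most. Mukherjee et al. (2022) call this rule Top-2, trace it to Chernoff, and bound its sample complexity in their Proposition 1. The leading coefficient of their bound is explicit, but it can be far from the truth. One might expect the correct coefficient to be the value of some other optimization problem. We show that no algorithm can compute it, even roughly.

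To state the results, let $\Theta$ be a set of $J$ hypotheses. Action $i\in[n]$ returns $\mu_i(\theta^*)$ plus noise, where the functions $\mu_i$ are known and $\theta^*\in\Theta$ is not. Put

$$D_0:=\max_{\mathbf p}\min_{\theta\ne\theta^*}\sum_{i=1}^n p(i)\,(\mu_i(\theta)-\mu_i(\theta^*))^2,$$

where $\mathbf p$ ranges over distributions on $[n]$. Under $N(0,1/2)$ noise, the optimal expected number of samples at error probability $\delta\to0$ is $(1+o(1))\log(1/\delta)/D_0$. We compare the stopping time $\tau_\delta$ of Top-2 with this benchmark through

$$\underline R:=\liminf_{\delta\to0}\frac{D_0\,\mathbb E[\tau_\delta]}{\log(1/\delta)},\qquad \overline R:=\limsup_{\delta\to0}\frac{D_0\,\mathbb E[\tau_\delta]}{\log(1/\delta)}.$$

We call Top-2 *asymptotically optimal* in an environment if $\overline R=1$. Our contributions are the following.

- **An upper bound.** We give a non-asymptotic bound that needs only identifiability, and we show that $1\le\underline R\le\overline R\le J-1$ (Theorem 1).
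- **No limiting rate.** For every $J\ge12$ there is an environment with $\underline R\le1.01$ and $\overline R\ge J-10.01$ (Theorem 2). The same test is nearly optimal at some confidence levels and far from optimal at others.
- **A matching limit on all computable bounds.** It is undecidable whether $\overline R=1$ or $\overline R>J-J_0$ (Theorem 3). So every computable upper bound is loose by a factor of at least $J-J_0$ in some environment, while Theorem 1 is never loose by more than $J-1$.

The reduction uses the counter machines of Minsky (1967). It builds on ideas for simulating machines by deterministic piecewise constant dynamics from Asarin et al. (1995) and Gamarnik and Katz (2010).

### 1.1 Related Work

Most of the theory concerns rules designed to attain $1/D_0$. Naghshvar and Javidi (2013) and Nitinawarat et al. (2013) add exploration to Chernoff's rule. Degenne et al. (2019), Poiani et al. (2025) and Lin et al. (2026) give finite-confidence bounds for game-based and tracking rules. The top-two algorithms of best-arm identification (Russo, 2016) choose between two arms and are different from the rule studied here. Separating the best-fitting models is a classical design heuristic (Hunter and Reiner, 1965; Atkinson and Fedorov, 1975). Proposition 1 of Mukherjee et al. (2022) is the only sample complexity bound for Top-2 that we know of.

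Once $\theta^*$ fits best, Top-2 is a noisy form of fictitious play. Shapley (1964) showed that fictitious play can follow cycles of geometrically growing length, and our clock uses this idea. Andrade et al. (2022) showed that continuous-time replicator dynamics are Turing complete. The noiseless iteration that adds a fixed vector indexed by the smallest coordinate is also known to be Turing complete, as the esoteric programming language *The Waterfall Model* of ais523.

The closest work in technique is by Gamarnik and Katz (2010). They combine a periodic clock with a counter machine to prove that stability of a deterministic Skorokhod problem, from a given starting state, is undecidable. They name two obstacles to going further. A random trajectory must be controlled for infinite time, and some states encode no computation. Both obstacles arise for Top-2. We handle the first with registers that grow faster than the noise, and the second by making every costly phase restart the machine. Their conjectures on reflected Brownian motion are not addressed here.

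## 2 Active Testing with Top-2 Sampling

At time $t$ the learner takes action $I_t$ and observes $Y_t=\mu_{I_t}(\theta^*)+\xi_t$. Define

$$L_t(\theta):=\sum_{s\le t}(Y_s-\mu_{I_s}(\theta))^2,\qquad \Delta_t(\theta):=L_t(\theta)-L_t(\theta^*).$$

**Assumption 1.** Distinct hypotheses have distinct mean vectors. The $\xi_t$ are i.i.d., their support contains $0$, and $\mathbb E e^{\alpha\xi_t}\le e^{\alpha^2/4}$ for all real $\alpha$.

Fix any such noise law, for example $N(0,1/2)$ or the uniform law on $[-1/2,1/2]$. The stopping threshold is $\beta:=\log(CJ/\delta)$, for any constant $C\ge1$.

> **Algorithm 1: Top-2 Sampling**
>
> 1. Draw $I_1$ uniformly from $[n]$.
> 2. For $t=1,2,\dots$, observe $Y_t$ and do the following.
>    - Let $\widehat\theta(t)$ and $\widetilde\theta(t)$ have the smallest and second smallest $L_t$.
>    - If $L_t(\widetilde\theta(t))-L_t(\widehat\theta(t))>\beta$, set $\tau_\delta=t$ and return $\widehat\theta(t)$.
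>    - Otherwise take $I_{t+1}\in\arg\max_i\big(\mu_i(\widehat\theta(t))-\mu_i(\widetilde\theta(t))\big)^2$.

Ties are broken by any rule that does not depend on $\delta$. All the times $\tau_\delta$ are then defined on a single infinite sample path.

**Theorem 1 (Top-2 Sample Complexity).** *Let $g(\theta):=\max_i(\mu_i(\theta)-\mu_i(\theta^*))^2$ and $g_{\min}:=\min_{\theta\ne\theta'}\max_i(\mu_i(\theta)-\mu_i(\theta'))^2$. Top-2 errs with probability at most $\delta$, and*

$$\mathbb E[\tau_\delta]\le 2J+\frac{16J}{g_{\min}}+\big(1+\sqrt{1+\beta}\big)^2\sum_{\theta\ne\theta^*}\frac1{g(\theta)}.$$

*Moreover, $1\le\underline R\le\overline R\le\sum_{\theta\ne\theta^*}D_0/g(\theta)\le J-1$.*

The proof, in Appendix A.2, charges each sample to a wrong hypothesis that the sample helps to refute.

**Example 1 (The earlier bound can be arbitrarily loose).** The leading term of Mukherjee et al. is $O(\log(J/\delta)/D_0')$. When the maximizing actions are unique, $D_0'$ is the smallest squared gap between $\theta^*$ and a wrong hypothesis, over all actions that Top-2 can take while $\theta^*$ leads. Take two actions and two wrong hypotheses, with squared gaps $(1,\epsilon)$ and $(\epsilon,1)$. Then $D_0=(1+\epsilon)/2$ and $D_0'=\epsilon$. Their bound gives $\overline R=O(1/\epsilon)$, whereas Theorem 1 gives $\overline R\le1+\epsilon$. In other environments their bound is the smaller of the two.

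**Lower bounds:** Let $A$ be a positive rational matrix, with rows indexed by $\Theta\setminus\{\theta^*\}$ and columns by actions. For a signal strength $\gamma>0$, let $\mathcal I(A,\gamma)$ be the environment

$$\mu_i(\theta^*)=0,\qquad \mu_i(\theta)=\sqrt{\gamma A_{\theta i}}\quad(\theta\ne\theta^*).$$

Every action separates $\theta^*$ from every other hypothesis, as in Assumption 2 of Mukherjee et al. In particular, the constants $D_0'$ and $D_1'$ in their Proposition 1 are positive.

**Theorem 2 (No Limiting Rate).** *For every $J\ge12$ there is an environment $\mathcal I(A,\gamma)$ with $J$ hypotheses in which $\underline R\le1.01$ and $\overline R\ge J-10.01$.*

**Theorem 3 (Undecidability).** *There is an absolute constant $J_0$ with the following property. Given $J>J_0$ and a Turing machine $\mathsf M$, one can compute a rational $\gamma_0>0$ and a positive rational matrix $A$, with $J-1$ rows and $J-1+1000J^2$ columns, such that in $\mathcal I(A,\gamma)$:*

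*(a) If $\mathsf M$ does not halt, then $\underline R=\overline R=1$ for every $\gamma>0$.*

*(b) If $\mathsf M$ halts, then $\overline R>1$ for every $\gamma>0$, and $\overline R>J-J_0$ for every $\gamma\ge\gamma_0$.*

*Proof (sketch).* While $\theta^*$ leads, Top-2 finds the smallest coordinate of $\Delta_t$ and adds the corresponding column of $\gamma A$, plus noise. We use a fixed number of hypotheses to make this iteration simulate $\mathsf M$. The remaining $J-J_0$ wrong hypotheses are decoys. During the computation, the samples refute all decoys together. For a long period after a halt, the decoys must be refuted one at a time. The construction is in Section 3, and the proofs of Theorems 2 and 3 are completed in Appendix A.5. ∎

Thus asymptotic optimality of Top-2 is undecidable for a fixed number of hypotheses and actions. The next statement says how far any bound can be improved, even one that knows $\theta^*$ and has arbitrary lower-order terms.

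**Corollary 1 (Limit on Computable Bounds).** *Suppose that in all environments $\mathcal I=\mathcal I(A,\gamma)$ with $\gamma$ rational,*

$$\mathbb E[\tau_\delta]\le K(\mathcal I)\log(1/\delta)+o(\log(1/\delta)).$$

*Suppose also that some algorithm, given $\mathcal I$, lists rationals whose infimum is $K(\mathcal I)$. Then for every $J>J_0$ there is an environment with $J$ hypotheses in which Top-2 is asymptotically optimal but $K(\mathcal I)\ge(J-J_0)/D_0$.*

*Proof.* Suppose not, and let $\mathcal I=\mathcal I(A,\gamma_0)$ come from Theorem 3. Then $\mathsf M$ fails to halt exactly when $K(\mathcal I)<(J-J_0)/D_0$. Since $D_0$ is the value of a rational linear program, the non-halting machines would be recursively enumerable. They are not. ∎

The same limit applies to proofs. Let $\mathsf M$ search for a contradiction in ZFC, and take Gaussian noise. If ZFC is consistent, then $\overline R=1$ in $\mathcal I(A,\gamma_0)$. By Gödel's second incompleteness theorem, ZFC cannot prove even $\overline R\le J-J_0$ there.

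**Posterior sampling:** Randomizing the pair in the manner of Russo (2016) does not help. Draw two hypotheses without replacement, with weights $e^{-L_t(\theta)}$, and take the action that best separates them. Keep the stopping rule unchanged.

**Proposition 1 (Posterior Top-2).** *Theorems 2 and 3 and Corollary 1 also hold for this sampling rule.*

The proof is in Appendix A.6.

## 3 Construction of the Environments

A *sign system* on $\mathbb R^d$ consists of:

- rational linear forms $f_1,\dots,f_H$;
- a velocity $b_\sigma\in\mathbb Q^d$ for each pattern $\sigma\in\{\pm1\}^H$;
- a proper subset of the patterns, called *slow*;
- an integer starting time $T\ge1$ and a state $z_T\in\mathbb Q^d$.

A *run* is any sequence $z_{u+1}=z_u+b_{\sigma_u}$, $u\ge T$. We call $\sigma_u(h)$ the sign *read* for $f_h$ at step $u$. Step $u$ is *accurate* if

$$\sigma_u(h)=\operatorname{sign}f_h(z_u)\quad\text{whenever}\quad|f_h(z_u)|>u^{2/3}.$$

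Let $\varphi(v)$ be the number of steps $u<v$ with a slow pattern.

**The environment:** Put $\psi_\sigma(z):=-\sum_h\sigma(h)f_h(z)$ and $G:=\max_{\sigma,\sigma'}|\psi_\sigma(b_{\sigma'})|$. Let $m:=J-2^{H+1}-3\ge1$ and $\kappa:=10^{-3}J^{-2}$. Choose a rational $\epsilon>0$ with $\epsilon G\le\kappa/2$ and $\epsilon|\psi_\sigma(z_T)|\le1/2$ for all $\sigma$.

The wrong hypotheses are *switches* $(\sigma,a)$, two *pacers* $a$, and *decoys* $k\in[m]$, where $a\in\{\pm1\}$. Two switches or pacers that differ only in $a$ are *twins*. Each wrong hypothesis has its own action, which carries the same label. There are also $1000J^2$ identical *starter* actions. Set $A_{\theta i}:=B_{\theta i}+\kappa$, with $B$ as follows.

| $B$ | switch $(\sigma',a')$ | pacer $a'$ | decoy $k'$ | starter |
|---|---|---|---|---|
| switch $(\sigma,a)$ | $1+\kappa+\epsilon\psi_\sigma(b_{\sigma'})+aa'\mathbf 1\{\sigma=\sigma'\}$ | $0$ | $0$ | $1+\epsilon\psi_\sigma(z_T)$ |
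| pacer $a$ | $1$ | $1+aa'$ | $0$ | $1$ |
| decoy $k$ | $\mathbf 1\{\sigma'\text{ not slow}\}$ | $1$ | $(1+\kappa)\mathbf 1\{k=k'\}$ | $1$ |

The term $aa'$ makes Top-2 choose a switch's own action, and it cancels when twins are played equally often. The pacers pin down $D_0$. The starter is repeated only so that $I_1$ is likely to be a starter.

The patterns of the successive switch actions taken by Top-2 define a run from $z_T$.

**Proposition 2 (Embedding).** *Suppose $2G\le T^{2/3}$. For every $\gamma>0$ the following hold in $\mathcal I(A,\gamma)$.*

*(a) Almost surely the run is infinite and has finitely many inaccurate steps.*

*(b) Almost surely, with $v:=\beta/D_0$ and $\delta\to0$,*

$$1+m\frac{\varphi(v)}v-10^{-3}-o(1)\le\frac{\tau_\delta}{v}\le1+m\frac{\varphi(v)}v+o(1).$$

*(c) Every step is accurate on an event $\mathcal E$ of positive probability. For a computable $\gamma_0$ and all $\gamma\ge\gamma_0$, we have $\mathbb P(\mathcal E^c)\le1/(500J)$.*

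So each slow step costs about $m$ extra samples. The proof is in Appendix A.3. It remains to control which steps are slow.

**The clock system:** Let $\rho:=10^6J$. The state is $\zeta\in\mathbb C$, with $\zeta_T=(\rho-1)T$. The signs read for $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$ name a quadrant $s\in\mathbb Z/4$, numbered counterclockwise from $(+,+)$. The velocity is $\mathrm i^s(-1+\rho\,\mathrm i)$. The point spirals outward and spends about $\rho$ times longer in each quadrant than in the previous one. Quadrant $0$ is slow. Here $H=2$ and $m=J-11$.

**The machine system:** A two-counter machine has configurations $(q,c_1,c_2)\in[Q]\times\mathbb Z_{\ge0}^2$. Depending on $q$ and on which counters are zero, it either halts or moves to $(q',c_1+j_1,c_2+j_2)$ with $j_1,j_2\in\{-1,0,1\}$. It never decrements a zero counter. We use the following result of Minsky (1967, Chapter 14).

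> There is a fixed two-counter machine $\mathsf C$ such that, from any Turing machine $\mathsf M$, one can compute an integer $c$ for which $\mathsf C$ halts from $(1,c,0)$ if and only if $\mathsf M$ halts.

Encode a configuration, up to scale, by

$$\operatorname{code}(q,c_1,c_2):=(1,\,2^{-c_1},\,2^{-c_2},\,2^{-q}).$$

The state is $z=(u,\zeta,y^{(0)},y^{(1)})$. The coordinate $u$ starts at $T$ and has velocity $1$, and $\zeta$ moves as in the clock system. The two *banks* lie in $\mathbb R^4$ and start at $y^{(0)}=(0,0,0,-T/2)$ and $y^{(1)}=0$.

When quadrant $s$ is read, bank $s\bmod 2$ is the *source* $y=(y_0,y_1,y_2,y_3)$, and the other bank is the *destination* $y'$. The source has velocity zero. With $\lambda:=\rho/10$, a target $F$ is selected as follows.

1. If $y_3$ is read as negative, select the *restart target* $F=\frac u2\operatorname{code}(1,c,0)$.
2. Otherwise decode the source. Let $q$ be the least $l\in[Q]$ for which $y_3-\frac34 2^{-l}y_0$ is read as positive, or $Q$ if there is none. Treat counter $i\in\{1,2\}$ as zero if $y_i-\frac34y_0$ is read as positive. If $\mathsf C$ halts on these data, select $F=(0,0,0,-u/2)$. If not, select
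$$F=\lambda\,(y_0,\;2^{-j_1}y_1,\;2^{-j_2}y_2,\;2^{-q'}y_0).$$

The velocity of $y_i'$ is the sign read for $F_i-y_i'$. In this system a pattern is slow if

$$y_3+\frac{u}{4\rho}\ \text{ is read as negative}\quad\text{and}\quad\operatorname{Im}(\mathrm i^{-s}\zeta)-2u\ \text{ is read as positive}.\tag{1}$$

Every quantity read is a linear form in $z$. We list these forms for all quadrants and all targets, allowing repetitions. Then $H$ depends only on $\mathsf C$, and we set $J_0:=2^{H+1}+3$.

Condition (1) is deliberately stronger than the restart condition. Early noise may corrupt the banks and produce a false halt. A false halt that is pronounced enough to be costly also restarts the machine correctly.

**Proposition 3 (Slow Steps).** *One can compute $T$, with $2G\le T^{2/3}$, for which the following hold. Put $v_k:=\rho^{k+1}T/2$.*

*(a) Consider the clock system, or the machine system when $\mathsf C$ halts from $(1,c,0)$. There is an integer $P\ge2$ such that every run with no inaccurate step has $\varphi(v_k)\ge(1-6/\rho)v_k$ when $P\mid k$, and $\varphi(v_k)\le6v_k/\rho$ otherwise.*

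*(b) If $\mathsf C$ does not halt from $(1,c,0)$, then every run of the machine system with finitely many inaccurate steps has $\varphi(v)=o(v)$.*

The proof is in Appendix A.4.

## 4 Conclusions, Limitations, & Future Work

Among computable bounds on the leading coefficient of Top-2, the smallest worst-case overestimate lies between $J-J_0$ and $J-1$. Under Gaussian noise, Chernoff sampling attains $1/D_0$ in all the environments built here. Skipping its linear program therefore costs predictability as well as samples.

The constant $J_0$ is very large, and the confidence levels involved are extreme. The environments satisfy exact linear relations, and some wrong hypotheses share a mean under some actions. We make no claim about typical or perturbed environments. It remains open how few hypotheses suffice for oscillation or for undecidability, and whether $\overline R$ is computable for almost every choice of means.

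## A Appendix

### A.1 Probability Tools

For $\theta\ne\theta^*$, let $d_s:=\mu_{I_s}(\theta^*)-\mu_{I_s}(\theta)$. Then

$$\Delta_t(\theta)=V_t(\theta)+M_t(\theta),\qquad V_t:=\sum_{s\le t}d_s^2,\qquad M_t:=2\sum_{s\le t}d_s\xi_s.$$

Under any sampling rule, $\exp(\alpha M_t-\alpha^2V_t)$ is a supermartingale for every real $\alpha$. This has two consequences.

First, for $\alpha\in(0,1]$, Ville's inequality gives

$$Z_\alpha(\theta):=\sup_{t\ge0}\{\alpha(1-\alpha)V_t-\alpha\Delta_t\},\qquad\mathbb P(Z_\alpha>x)\le e^{-x},\qquad\mathbb E Z_\alpha\le1.\tag{2}$$

Second, suppose all $d_s^2\le\bar d^{\,2}$, and let $\mathcal F_{t_1}$ be the history up to a time $t_1<t$. Then

$$\mathbb P\big(|M_t-M_{t_1}|>x\mid\mathcal F_{t_1}\big)\le2\exp\big(-x^2/(4\bar d^{\,2}t)\big).\tag{3}$$

By the Borel–Cantelli lemma, $M_t=O(t^{3/5})$ almost surely.

### A.2 Proof of Top-2 Sample Complexity (Theorem 1)

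**Step 1 (Correctness).** Returning $\theta\ne\theta^*$ requires $Z_1(\theta)>\beta$. This has probability at most $\delta/J$.

**Step 2 (Wrong leader).** Suppose $\widehat\theta(t)\ne\theta^*$. Then both top hypotheses have $\Delta_t\le0$. Their means under $I_{t+1}$ differ by at least $\sqrt{g_{\min}}$. So one of them, say $\theta$, has squared gap at least $g_{\min}/4$ from $\theta^*$ under this action. Charge the round to $\theta$.

At its $k$-th charge, $V_t(\theta)\ge(k-1)g_{\min}/4$ and $\Delta_t(\theta)\le0$. By (2), $k\le1+16Z_{1/2}(\theta)/g_{\min}$. In particular, almost surely $\theta^*$ leads at all large times.

**Step 3 (Correct leader).** Charge each remaining round $t<\tau_\delta$ to $\theta=\widetilde\theta(t)$. At the $k$-th such charge, $V_t(\theta)\ge(k-1)g(\theta)$ and $\Delta_t(\theta)\le\beta$. Applying (2) and adding both kinds of charges gives, for $\alpha\in(0,1)$,

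$$\tau_\delta\le2J+\sum_{\theta\ne\theta^*}\left[\frac{16Z_{1/2}(\theta)}{g_{\min}}+\frac{\alpha\beta+Z_\alpha(\theta)}{\alpha(1-\alpha)g(\theta)}\right].\tag{4}$$

Taking expectations with $\alpha=1/(1+\sqrt{1+\beta})$ proves the stated bound. The bounds on $\overline R$ follow because $g(\theta)\ge D_0$.

**Step 4 (Lower bound).** Almost surely $\tau_\delta\to\infty$ as $\delta\to0$. For small $\delta$ we therefore have $\beta<\min_{\theta\ne\theta^*}\Delta_{\tau_\delta}(\theta)\le D_0\tau_\delta+o(\tau_\delta)$. Together with (4), this gives

$$\liminf_{\delta\to0}D_0\tau_\delta/\beta\ge1\ \text{ a.s.},\qquad\mathbb E\big[\sup_\delta\tau_\delta/\beta\big]<\infty.\tag{5}$$

Fatou's lemma now gives $\underline R\ge1$. ∎

### A.3 Proof of the Embedding (Proposition 2)

**Step 1 (Own actions and $D_0$).** The entries of $A$ lie in $[\kappa,3]$. Each row has its unique maximum at its own action. So when $\theta^*$ leads, Top-2 takes the own action of the runner-up.

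The two pacer rows of $B$ average to at most $1$ in every column. An equal mixture of the twin actions of a pattern that is not slow gives at least $1$ in every row. Hence $D_0=\gamma(1+\kappa)$.

**Step 2 (Scores).** Put $x_t(\theta):=\sum_{s\le t}B_{\theta I_s}$, so that $V_t(\theta)=\gamma(x_t(\theta)+\kappa t)$. We use the following counts up to time $t$.

- $N_t$, $N_t^{\rm pa}$ and $N_t^{\rm st}$ count the switch, pacer and starter actions, and $\ell_t$ is their sum.
- $N_t(k)$ counts the action of decoy $k$.
- $\varphi_t:=\varphi(T+N_t)$ counts the slow switch actions.
- $w_t(\sigma)$ is the count of $(\sigma,+)$ minus that of $(\sigma,-)$, and $w_t$ is the same difference for the pacers.

With $z=z_{T+N_t}$, the table gives

$$\begin{aligned}
x_t(\sigma,a)&=\bar x_t(\sigma)+a\,w_t(\sigma),\\
\bar x_t(\sigma)&:=N_t^{\rm st}+(1+\kappa)N_t+\epsilon\psi_\sigma(z)+\epsilon(N_t^{\rm st}-1)\psi_\sigma(z_T),\\
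x_t(a)&=\ell_t+a\,w_t,\\
x_t(k)&=\ell_t-\varphi_t+(1+\kappa)N_t(k).
\end{aligned}$$

In particular, $\min x_t\le\ell_t$, and $\min x_t\le\bar x_t(\sigma)$ for every $\sigma$.

Suppose $\theta^*$ leads at all times $t\ge t_0$, where $t_0\ge1$. Let $\omega_t$ be nondecreasing with $\omega_t\ge2\max_\theta|M_t(\theta)|/\gamma$. Then for $t\ge t_0$,

$$I_{t+1}\text{ is the own action of some }\theta\text{ with }x_t(\theta)\le\min x_t+\omega_t.\tag{6}$$

Since $V_t\ge\gamma\kappa t$, almost surely we can take $t_0<\infty$ and $\omega_t=O(t^{3/5})$.

**Step 3 (Counting).** Let $t\ge t_0$ and $E:=t_0+\omega_t$. The constants in this step depend only on $J$. By (6), $N_t^{\rm st}\le t_0$.

After $t_0$, the switch $(\sigma,a)$ is played only when $2a\,w(\sigma)\le\omega$, by comparison with its twin. The same argument applies to the pacers. Therefore

$$|w_t(\sigma)|,\ |w_t|\le\max\{t_0,\,1+\omega_t/2\}.\tag{7}$$

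The difference $\bar x(\sigma)-\ell$ is at least $-t_0$ at time $t_0$. A switch action raises $\bar x(\sigma)$ by an amount in $[1,1+2\kappa]$. So after $t_0$ the difference falls only at pacer actions, and then by $1$. Just before a pacer action, (6) gives $\bar x(\sigma)\ge\ell-|w|-\omega$. Hence $\bar x_t(\sigma)\ge\ell_t-O(E)$. Also $\bar x_t(\sigma)\le(1+2\kappa)N_t+2t_0$.

The difference $x(k)-\ell$ is $O(t_0)$ at time $t_0$, and it changes by at most $2$ per round. It rises only at action $k$, just before which $x(k)\le\ell+\omega$. It falls only at a switch action $(\sigma,a)$, just before which $x(k)\ge x(\sigma,a)-\omega\ge\ell-O(E)$. Hence $x_t(k)=\ell_t+O(E)$, that is, $(1+\kappa)N_t(k)=\varphi_t+O(E)$.

Since $t=\ell_t+\sum_kN_t(k)$, we obtain

$$\min x_t=\ell_t+O(E),\qquad t=\ell_t+\frac{m\varphi_t}{1+\kappa}+O(E),\qquad N_t\le\ell_t\le(1+2\kappa)N_t+O(E).\tag{8}$$

Because $\varphi_t\le N_t$, it follows that

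$$t\le JN_t+O(E).\tag{9}$$

**Step 4 (Part (a)).** Define

$$\operatorname{gap}(\sigma,z):=\psi_\sigma(z)-\min_{\sigma'}\psi_{\sigma'}(z)=2\sum_{h:\ \sigma(h)f_h(z)<0}|f_h(z)|.$$

If $I_{t+1}=(\sigma,a)$ and $t\ge t_0$, then (6) and Step 2 give

$$\epsilon\operatorname{gap}(\sigma,z)\le\omega_t+|w_t(\sigma)|+|N_t^{\rm st}-1|.\tag{10}$$

Almost surely $E=O(t^{3/5})$. By (9), the run is infinite and $t=O(u)$, where $u=T+N_t$. By (7) and (10), any misread form has size $O(u^{3/5})$. This is eventually less than $u^{2/3}$.

**Step 5 (Part (b)).** Write $\tau=\tau_\delta$. For small $\delta$, the hypothesis $\theta^*$ leads at times $\tau-1$ and $\tau$, so $\min\Delta_{\tau-1}\le\beta<\min\Delta_\tau$, with minima over $\theta\ne\theta^*$. By (8),

$$v=\frac{\ell_\tau+\kappa\tau}{1+\kappa}+o(\tau).$$

In particular $\tau=O(v)$. With $m':=m/(1+\kappa)^2$, the middle identity in (8) now gives

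$$\tau=v+m'\varphi_\tau+o(v),\qquad v=\ell_\tau+\kappa m'\varphi_\tau+o(v).$$

The second equation and (8) imply $(1-J\kappa)v-o(v)\le N_\tau\le v+o(v)$. Hence

$$\varphi(v)-J\kappa v-o(v)\le\varphi_\tau\le\varphi(v)+o(v).$$

Part (b) follows from $(1-2\kappa)m\le m'\le m$ and $m(J+2)\kappa\le J^2\kappa=10^{-3}$.

**Step 6 (Accuracy from the start).** For $\nu\in(0,\kappa)$, let $\mathcal E$ be the event that $I_1$ is a starter and

$$|M_t(\theta)|\le\tfrac12\gamma\nu t^{3/5}\quad\text{for all }t\text{ and }\theta.$$

On $\mathcal E$, the hypothesis $\theta^*$ always leads. So we can take $t_0=1$ and $\omega_t=\nu t^{3/5}$, and we have $N_t^{\rm st}=1$. By (9), $t\le C_J(N_t+1)$ for a computable $C_J\ge1$ that does not depend on $\nu$. We claim that whenever $I_{t+1}=(\sigma,a)$,

$$\operatorname{gap}(\sigma,z)\le6\omega_t/\epsilon+2G.\tag{11}$$

If $\omega_t\ge1/4$, this follows from (7) and (10).

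While $\omega_t<1/4$, we show by induction that the switch actions come in pairs of twins. Suppose all $w(\sigma')$ are zero and $(\sigma,a)$ is played. By (10), its gap is at most $\omega/\epsilon$. At the next switch action, the gap of $\sigma$ is at most $\omega/\epsilon+2G$. The score of $(\sigma,-a)$ then lies below every other switch score by at least $1-\kappa-\omega>\omega$. By (6), that switch action is $(\sigma,-a)$, which restores $w(\sigma)=0$. Both members of the pair satisfy (11).

Choose a rational $\nu<\min\{\kappa,\epsilon/(6C_J)\}$. By (11), any misread form has size at most

$$3\omega_t/\epsilon+G\le\tfrac12(N_t+1)^{3/5}+\tfrac12T^{2/3}\le u^{2/3}.$$

So every step is accurate on $\mathcal E$.

**Step 7 (Probability of $\mathcal E$).** By (3) with $\bar d^{\,2}=3\gamma$,

$$\mathbb P(\mathcal E^c)\le\frac1{1000J}+2J\sum_{t\ge1}\exp\big(-\gamma\nu^2t^{1/5}/48\big).$$

This is at most $1/(500J)$ for all $\gamma$ above a computable $\gamma_0$.

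Now let $\gamma>0$ be arbitrary. By (3), there is a $t_1$ such that, given any history up to $t_1$, the following has probability at least $1/2$:

$$|M_t(\theta)-M_{t_1}(\theta)|\le\tfrac14\gamma\nu t^{3/5}\quad\text{for all }t>t_1\text{ and all }\theta.$$

Since $0$ is in the support of the noise, with positive probability $I_1$ is a starter and $|M_t(\theta)|\le\gamma\nu/4$ for all $t\le t_1$ and all $\theta$. Hence $\mathbb P(\mathcal E)>0$. ∎

### A.4 Proof of the Slow Step Counts (Proposition 3)

This section is deterministic. Constants in $O(\cdot)$ depend only on $\rho$. "Large" means above a threshold computable from $\rho$, $Q$ and $c$. In every run, accurate or not, $|\zeta_u|\le(\rho+1)u$, and every bank coordinate has absolute value at most $u$.

A time $U$ is a *checkpoint of type $s$ and radius $r$* if

$$\operatorname{Re}(\mathrm i^{-s}\zeta_U)=r\ge U,\qquad0\le\operatorname{Im}(\mathrm i^{-s}\zeta_U)\le U^{2/3}.$$

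Given $U$, write $W:=((\rho+3)U)^{2/3}$. Up to time $(\rho+3)U$, an accurate step reads correctly every form whose absolute value exceeds $W$.

**Lemma 1 (Clock).** *Let $U$ be large, and suppose all steps from $U$ on are accurate.*

*(i) If $U$ is a checkpoint of type $s$ and radius $r$, then there is a checkpoint $U'$ of type $s+1$ and radius $r'$ with*
$$U'=U+r+O(W),\qquad r'=\rho r+O(W).$$
*Call $[U,U')$ a slot. It contains an interval, its core, that omits only $O(W)$ steps. On the core, quadrant $s$ is read and $\operatorname{Im}(\mathrm i^{-s}\zeta_u)=\rho(u-U)+O(W)$.*

*(ii) If quadrant $s$ is read at step $U$ and $\operatorname{Im}(\mathrm i^{-s}\zeta_U)\ge3U/2$, then there is a checkpoint at or after $U$.*

*Proof.* By rotation, take $s=0$, and write $\zeta=\zeta_1+\mathrm i\zeta_2$. The velocities for quadrants $3$, $0$ and $1$ are $(\rho,1)$, $(-1,\rho)$ and $(-\rho,-1)$. All times below are at most $(\rho+2)U+O(W)\le(\rho+3)U$.

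(i) There are three stages. At first $\zeta_1>W$, so quadrant $3$ or $0$ is read, and $\zeta_2$ rises by at least $1$ per step. Within $W+1$ steps, $\zeta_2>W$ and $\zeta_1=r+O(W)$.

Next, quadrant $0$ is read until $\zeta_1\le W$. This stage is the core. It lasts $r+O(W)$ steps and ends with $\zeta_2=\rho r+O(W)$.

Finally, quadrant $0$ or $1$ is read, and $\zeta_1$ falls by at least $1$ per step. Within $W+1$ steps it enters $[-\rho,0]$. Call that time $U'$. Since $r\ge U$, we have $\zeta_2\ge U'$ there. So $U'$ is a checkpoint of type $1$.

(ii) Accuracy gives $p:=\operatorname{Re}\zeta_U\ge-U^{2/3}$. If $p\le0$, then $U$ is itself a checkpoint of type $1$. Otherwise the last two stages above, the first of them possibly empty, reach a time $U'=U+p+O(W)$. At that time $\zeta_1\in[-\rho,0]$ and $\zeta_2\ge3U/2+\rho p-O(W)\ge U'$. ∎

Starting from one checkpoint, Lemma 1 gives checkpoints $U_0<U_1<\cdots$ with radii $r_k$ and with $U_{k+1}\ge3U_k/2$. The quantity $r_k-(\rho-1)U_k$ changes by $O(U_k^{2/3})$ in slot $k$. Summing these changes gives

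$$U_{k+1}=\rho U_k+O(U_k^{2/3})\tag{12}$$

for all sufficiently late $k$. Call a slot *regular* if it satisfies (12).

If the whole run is accurate, take $U_0=T$, so that $r_0=(\rho-1)U_0$. Then every slot is regular. Multiplying the factors $1+O(U_k^{-1/3})$ shows that, for large $T$,

$$0.9\,\rho^kT\le U_k\le1.1\,\rho^kT\quad\text{for all }k.\tag{13}$$

The next two lemmas concern the machine system. In both, the slots are regular, start at large times, and contain only accurate steps.

**Lemma 2 (Writing).** *Suppose the same formula $F=F(y,u)$ is selected throughout the core of $[U,U')$. Then the destination at time $U'$ equals $F(y(U),U')+O(W)$, where $y(U)$ is the source at time $U$.*

*Proof.* On the core, the source is constant and within $O(W)$ of $y(U)$. So each $F_i$ moves by at most $1/2$ per step. At the start of the core,

$$|F_i-y_i'|\le1.1(2\lambda+1)U\le0.23\rho U.$$

While this distance exceeds $W$, it falls by at least $1/2$ per step. Once it is at most $W$, it stays at most $W+3/2$. The core has $(\rho-1)U-O(W)>0.46\rho U+1$ steps, which is enough. The remaining steps of the slot add an error of $O(W)$. ∎

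**Lemma 3 (Simulation).** *Suppose the source of slot $k$ starts at $\frac12U_k\operatorname{code}(1,c,0)+O(U_k^{2/3})$. Let $j\ge0$ be such that $\mathsf C$ makes $j$ moves from $(1,c,0)$ without halting. Then the core of slot $k+j$ selects the target prescribed by the resulting configuration, and it contains no slow step.*

*Proof.* Let $e^{(j)}$ be the code of that configuration, and put $S_j:=\lambda^jU_k/2$. Each coordinate of $e^{(j)}$ is at least $2^{-c-Q-j}$. We have $U_{k+j}\le(2\rho)^jU_k$, and $2(2\rho)^{2/3}/\lambda\le1/2$ because $\rho\ge10^6$. Therefore

$$\frac{U_{k+j}^{2/3}}{S_j\,2^{-c-Q-j}}\le\chi_j:=2^{c+Q+1-j}\,U_k^{-1/3}.\tag{14}$$

For the source $y$ at the start of slot $k+j$, define

$$\iota_j:=\max_i\big|\log\big(y_i/(S_je^{(j)}_i)\big)\big|.$$

By hypothesis and (14), $\iota_0=O(\chi_0)$.

Suppose $\iota_j\le1/20$. By (14), the same logarithmic error is at most $1/10$ on the core. So each ratio $y_i/y_0$ is within a factor $\exp(1/5)$ of the correct power of two. Now

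$$\exp(-1/5)>\tfrac34+\tfrac1{15},\qquad\tfrac12\exp(1/5)<\tfrac34-\tfrac1{15}.$$

Hence each decoding form has its intended sign and has absolute value at least $2^{-Q}y_0/15$. The forms $y_3$ and $y_3+u/(4\rho)$ are positive with the same margin. By (14), this margin exceeds the value of $W$ for this slot. So the correct target is selected throughout the core, and (1) fails there.

If the machine does not halt at this configuration, the target is $S_{j+1}e^{(j+1)}$ with logarithmic error at most $\iota_j$. The destination is the source of the next slot. So Lemma 2 and (14) give $\iota_{j+1}\le\iota_j+O(\chi_j)$. Since $\sum_j\chi_j=2^{c+Q+2}U_k^{-1/3}$, the bound $\iota_j\le1/20$ persists for all $j$ when $U_k$ is large. ∎

*Proof of Proposition 3.* Choose $T$ large and with $2G\le T^{2/3}$. This is possible because $G$ does not depend on $T$.

**Step 1 (Reduction of part (a)).** By (13), the interval $[5v_k/\rho,v_k]$ lies in the core of slot $k$ and after time $2U_k$. So it suffices to show that all core steps after $2U_k$ are slow when $P\mid k$, and that none is slow otherwise. For the clock system, this holds with $P=4$.

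**Step 2 (The machine halts).** Consider a slot $[U,U')$ whose source starts with $y_3=-U/2+O(W)$. Slot $0$ is such a slot. On its core $u\le1.1\rho U$, so

$$y_3+u/(4\rho)\le-U/5<-W.$$

For core steps with $u\ge2U$, Lemma 1 also gives

$$\operatorname{Im}(\mathrm i^{-s}\zeta_u)-2u\ge(\rho/2-2)u-O(W)>W.$$

These steps are therefore slow. Moreover, the restart target is selected throughout the core.

By Lemmas 2 and 3, the following slots simulate $\mathsf C$ and have no slow core steps. Let $P-1\ge1$ be the number of configurations that $\mathsf C$ visits. The last of these $P-1$ slots selects the target $(0,0,0,-u/2)$. By Lemma 2, the next slot is again of the kind we began with. This proves (a).

**Step 3 (The machine does not halt).** If the run has finitely many slow steps, there is nothing to prove. Otherwise take a slow step at a large time $u$, after the last inaccurate step. By (1), $\operatorname{Im}(\mathrm i^{-s}\zeta_u)\ge2u-u^{2/3}\ge3u/2$. Lemma 1 then divides all sufficiently late steps into regular slots.

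Suppose the core of one of these slots contains a slow step $u$. By (1),

$$y_3\le-u/(4\rho)+u^{2/3}<-W.$$

The source is constant on the core, so the restart target is selected throughout that core. By Lemmas 2 and 3, no later core contains a slow step.

Thus only finitely many cores contain slow steps. Since the slots grow geometrically, only $O(v^{2/3})$ of their steps before time $v$ lie outside cores. Hence $\varphi(v)=o(v)$. ∎

### A.5 Proof of the Lower Bounds (Theorems 2 and 3)

Choose $T$ by Proposition 3, and build $A$ and $\gamma_0$ as in Proposition 2. Put $X_\delta:=D_0\tau_\delta/\beta$. Since $\beta\sim\log(1/\delta)$, the lower and upper limits of $\mathbb E X_\delta$ are $\underline R$ and $\overline R$. By (5), Fatou's lemma applies to $X_\delta$ in both directions.

**Step 1 (No halting).** Take the machine system, and suppose $\mathsf M$ does not halt. Propositions 2(a) and 3(b) give $\varphi(v)=o(v)$ almost surely. Proposition 2(b) and (5) then give $X_\delta\to1$ almost surely. Hence $\mathbb E X_\delta\to1$, which is Theorem 3(a).

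**Step 2 (Oscillation).** Take the clock system, or the machine system when $\mathsf M$ halts. For all sufficiently large $k$, define $\delta_k$ by $\beta=D_0v_k$. Propositions 2 and 3(a) and (5) give the following, almost surely.

- On $\mathcal E$, along the multiples $k$ of $P$, we have $\liminf X_{\delta_k}\ge1+m-0.002$.
- On $\mathcal E$, along the other $k$, we have $\limsup X_{\delta_k}\le1.001$.
- On $\mathcal E^c$, all limit points of $X_\delta$ lie in $[1,1+m]$.

Therefore

$$\overline R\ge1+(m-0.002)\,\mathbb P(\mathcal E),\qquad\underline R\le1.001+m\,\mathbb P(\mathcal E^c).$$

Since $\mathbb P(\mathcal E)>0$, we have $\overline R>1$ for every $\gamma>0$. For $\gamma\ge\gamma_0$, we get $\overline R\ge m+0.99$ and $\underline R\le1.01$. The clock system has $m=J-11$, which proves Theorem 2. The machine system has $m=J-J_0$, which proves Theorem 3(b). ∎

### A.6 Proof for Posterior Top-2 (Proposition 1)

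Sampling without replacement with weights $e^{-L_t(\theta)}$ is the same as ranking hypotheses by $L_t(\theta)-\Gamma_t(\theta)$, where the $\Gamma_t(\theta)$ are independent standard Gumbel variables. So the rule chooses actions as Top-2 would from the scores $\Delta_t(\theta)+\Lambda_t(\theta)$, where $\Lambda_t(\theta):=\Gamma_t(\theta^*)-\Gamma_t(\theta)$. These differences satisfy $\mathbb P(|\Lambda_t(\theta)|>x)\le2e^{-x}$.

In Appendix A.3, replace $|M_t|$ by $|M_t|+|\Lambda_t|$ in the definitions of $\omega_t$ and $\mathcal E$, and let "leads" refer to both rankings. This sum is still $O(t^{3/5})$ almost surely, so Steps 1–6 apply unchanged.

In Step 7, split each allowed deviation equally between the two terms. The additional tail probabilities are summable, and their sum tends to zero computably as $\gamma\to\infty$. Finitely many Gumbel variables are simultaneously as small as desired with positive probability. So Proposition 2 holds.

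It remains to check (5). The lower limit follows as in Appendix A.2, because $\theta^*$ eventually leads. At time $\tau_\delta-1$, some $\theta\ne\theta^*$ has $\Delta_{\tau_\delta-1}(\theta)\le\beta$. Since $V_t\ge\gamma\kappa t$, (2) gives

$$\gamma\kappa(\tau_\delta-1)\le2\beta+4\max_\theta Z_{1/2}(\theta),$$

which is the required integrable bound. Appendix A.5 and the proof of Corollary 1 now apply as written. ∎
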